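# ON MEAN AGGREGATION: SIMPLIFYING AND CORRECTING THE DYADIC FAIRNESS BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging features over a graph changes the distance between the means of two sensitive groups. The main theorem of Li et al. (2021) bounds the new distance from above and below in terms of the graph connections. In this work, we give a short proof: translate one group onto the other, so that all features lie in a single cube, and compare two random points of that cube. The argument yields the published upper bound with its constants unchanged. The published lower bound is false in general, already on a path with three vertices. We prove it on every graph where it is valid, characterize these graphs, and give a corrected coefficient that works on all graphs.

## 1 INTRODUCTION

A link predictor is dyadically fair when its scores do not depend on whether two vertices belong to the same sensitive group. For inner-product predictors, Li et al. (2021) control the disparity in expected score through the gap between the mean representations of the groups. Their Theorem 4.1 estimates this gap after one mean aggregation, and it is the basis of their algorithm FairAdj.

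The original proof tracks the aggregated feature of every vertex. It splits each neighborhood by group, encloses each aggregated feature in a box with its own center, averages the boxes over each group, and subtracts the results. We avoid this calculation by aligning the groups *before* aggregating. Once their means coincide, any two features differ by at most twice the maximal deviation in each coordinate, regardless of group. One expectation of this inequality gives both bounds. The graph enters only through the probability that a random step changes group.

One qualification is necessary. The lower bound cannot be proved as printed, because it has counterexamples. Our theorem implies the printed upper bound on all graphs, and the printed lower bound on exactly those graphs that admit no counterexample. Its proof uses no outside result.

## 2 RELATED WORK

We discuss earlier bounds of this type, and then the sources of the ideas we use.

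**Bounds on Group Discrepancy.** The closest work is Appendix A of Li et al. (2021). Our coefficient $\lambda$ equals their $\alpha'$, and the estimates (5) and (6) below occur there in other notation. Our contribution is the shorter route to these estimates and the repair of the lower bound. Later papers prove upper bounds for related quantities. Kose & Shen (2022) treat the correlation between aggregated features and the sensitive attribute, and Kose & Shen (2024) treat attention layers. Zhu et al. (2023) use the same box calculus for a fairness-aware propagation rule. Kariotakis & Konar (2026) bound the disparity at the output layer using covariances. We know of no shorter earlier proof of the two-sided bound, and of no earlier correction.

**Centering and Averaging.** Shifting groups to a common mean is a standard operation, which Kariotakis & Konar (2026) use as a network layer. Here it serves only as a proof device. The fact that two averages of a function differ by at most its oscillation is also classical, and underlies contraction estimates for Markov chains (Dobrushin, 1956).

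## 3 PRELIMINARIES

We work in the setting of Li et al. (2021). A finite undirected graph on $\mathcal V$ has weights $a_{vu}=a_{uv}\ge 0$, with self-loops allowed. The degrees $\deg_w(v):=\sum_u a_{vu}$ are positive, and their maximum is $D_{\max}$. A sensitive attribute $S(v)\in\{0,1\}$ divides $\mathcal V$ into nonempty groups $S_0$ and $S_1$. The boundary $\widetilde{S_i}$ consists of the vertices of $S_i$ with a neighbor in the other group. The total weight of inter links is $m_w:=\sum_{v\in S_0,\,u\in S_1}a_{vu}$, with each link counted once as in the original proof.

Vertex $v$ has a feature $x_v\in\mathbb R^M$. The group means are $\mu_0$ and $\mu_1$, and $\sigma:=\max_v\|x_v-\mu_{S(v)}\|_\infty$. Mean aggregation is $\mathrm{Agg}(v):=\deg_w(v)^{-1}\sum_u a_{vu}x_u$. The gaps before and after aggregation are

$$d:=\mu_0-\mu_1,\qquad d':=\frac1{|S_0|}\sum_{v\in S_0}\mathrm{Agg}(v)-\frac1{|S_1|}\sum_{v\in S_1}\mathrm{Agg}(v),$$

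and the quantity to be bounded is $\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}:=\|d'\|_2$.

**Definition 3.1.** A *random step from $S_i$* starts at a uniform vertex $v\in S_i$ and moves to $u$ with probability $a_{vu}/\deg_w(v)$. We write $u_i$ for its endpoint and $b_i:=\Pr(u_i\notin S_i)$ for its crossing probability, and we set $\lambda:=1-b_0-b_1$.

We take the two steps independently. In this language, the definition of $d'$ reads

$$d'=\mathbb E[x_{u_0}-x_{u_1}].\tag{1}$$

## 4 HOW ONE RANDOM STEP CONTROLS THE GAP

This section recalls the published bound, states the theorem that replaces it, and determines where the published form is valid. Proofs of the theorem and the proposition appear in Appendix A. Define

$$\ell:=1-\frac{|\widetilde{S_0}|}{|S_0|}-\frac{|\widetilde{S_1}|}{|S_1|},\qquad r:=1-\frac{m_w}{D_{\max}}\Big(\frac1{|S_0|}+\frac1{|S_1|}\Big).$$

With $\alpha_{\min}:=\min\{|\ell|,|r|\}$ and $\alpha_{\max}:=\max\{|\ell|,|r|\}$, Li et al. (2021) assert that

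$$\max\{\alpha_{\min}\|d\|_\infty-2\sigma,\,0\}\le\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}\le\alpha_{\max}\|d\|_2+2\sqrt M\sigma.\tag{2}$$

**Theorem 4.1.** For every graph and all features, $\ell\le\lambda\le r$ and

$$\max\{|\lambda|\,\|d\|_\infty-2\sigma,\,0\}\le\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}\le|\lambda|\,\|d\|_2+2\sqrt M\sigma.\tag{3}$$

**Remark 1.** The proof of (3) uses nothing about how the endpoints $u_i$ are drawn. It therefore applies to any row-stochastic aggregation, with $\lambda$ defined by the corresponding crossing probabilities. This includes attention weights and any number of consecutive averaging steps, with the same additive terms.

The distance from zero to the interval $[\ell,r]$ is

$$\alpha_*:=\max\{\ell,-r,0\}=\begin{cases}\alpha_{\min}&\text{if }\ell r\ge0,\\ 0&\text{if }\ell<0<r.\end{cases}\tag{4}$$

**Corollary 4.1.** Fix a graph and its two groups.

1. The upper bound in (2) holds for all features. So does the lower bound with $\alpha_*$ in place of $\alpha_{\min}$.
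2. The lower bound in (2), as printed, holds for all features if and only if $|\lambda|\ge\alpha_{\min}$. In particular, it holds whenever $\ell r\ge0$.

Indeed, $\lambda\in[\ell,r]$ gives $\alpha_*\le|\lambda|\le\alpha_{\max}$, so substitution in (3) proves everything except the "only if". For that direction, put the first standard basis vector on all of $S_0$ and zero on all of $S_1$. Then $\sigma=0$ and (3) gives $\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}=|\lambda|$, so the printed lower bound reads $\alpha_{\min}\le|\lambda|$.

The correction (4) changes the published statement only when $\ell<0<r$. In that case, no positive coefficient depending only on $\ell$ and $r$ can work.

**Proposition 4.1.** Suppose a graph has $\ell<0<r$. Then there is a graph with the same $\ell$ and $r$, and scalar features on it, such that $d=1$, $\sigma=0$ and $\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}=0$.

**Remark 2.** The printed lower bound requires passing from $\lambda\in[\ell,r]$ to $|\lambda|\ge\min\{|\ell|,|r|\}$, which is invalid when zero is interior to the interval. Appendix B gives two small counterexamples. The appendix of Li et al. (2021), unlike their theorem, writes $\alpha_{\min}$ without absolute values, so that it equals $\ell$. Under that reading the lower bound is true on every graph, and it follows from ours because $\alpha_*\ge\ell$.

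## 5 CONCLUSION

We derived the mean-aggregation bound from one translation and one expectation, together with two direct estimates of a crossing probability. The proof retains the published upper bound and every valid case of the published lower bound. It also shows that $\alpha_{\min}>0$ does not by itself prevent aggregation from equalizing the group means.

## A PROOF

**Theorem 4.1.** For every graph and all features, $\ell\le\lambda\le r$ and

$$\max\{|\lambda|\,\|d\|_\infty-2\sigma,\,0\}\le\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}\le|\lambda|\,\|d\|_2+2\sqrt M\sigma.\tag{3}$$

*Proof.* Translate $S_1$ onto $S_0$ by setting $y_u:=x_u+S(u)\,d$. Since $y_u-\mu_0=x_u-\mu_{S(u)}$, all the $y_u$ lie in the cube $\mu_0+[-\sigma,\sigma]^M$. By (1) and $\mathbb E[S(u_0)-S(u_1)]=b_0-(1-b_1)=-\lambda$,

$$\|d'-\lambda d\|_\infty=\big\|\mathbb E[y_{u_0}-y_{u_1}]\big\|_\infty\le2\sigma.\tag{5}$$

The triangle inequality and $\|\cdot\|_\infty\le\|\cdot\|_2\le\sqrt M\|\cdot\|_\infty$ now give both sides of (3).

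A step from $S_i$ traverses any given inter link $vu$ with probability at least $a_{vu}/(|S_i|D_{\max})$, and it can cross only if it starts in $\widetilde{S_i}$. Hence

$$\frac{m_w}{|S_i|D_{\max}}\le b_i\le\frac{|\widetilde{S_i}|}{|S_i|}.\tag{6}$$

Summing over $i=0,1$ gives $\ell\le\lambda\le r$. ∎

**Proposition 4.1.** Suppose a graph has $\ell<0<r$. Then there is a graph with the same $\ell$ and $r$, and scalar features on it, such that $d=1$, $\sigma=0$ and $\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}=0$.

*Proof.* The number $\ell$ is rational and lies in $[-1,0)$. Also $r<1$, because $\ell<0$ forces an inter link. Choose integers $1\le k\le n$ with $2k/n=1-\ell$, large enough that $1-1/k>r$. Put $t:=n/(2k)\in[1/2,1)$, and define $\varepsilon\in(0,1)$ by $(1-\varepsilon)(1-1/k)=r$.

Take two groups of $n$ vertices, joined by a matching of $k$ links. Give the first link weight $t$, and give its endpoints self-loops of weight $1-t$. For the other $k-1$ links and their endpoints, multiply these weights by $\varepsilon$. Give each unmatched vertex a self-loop of weight $1$. Then $D_{\max}=1$ and $m_w=t(1+(k-1)\varepsilon)$, so the two parameters of this graph are

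$$1-\frac{2k}{n}=\ell\qquad\text{and}\qquad 1-\frac{2m_w}{n}=1-\frac{1+(k-1)\varepsilon}{k}=r.$$

Let $x=1$ on $S_0$ and $x=0$ on $S_1$, so that $d=1$ and $\sigma=0$. After aggregation, the group means are $1-kt/n=1/2$ and $kt/n=1/2$. ∎

## B COMPLEMENTARY EXAMPLES TO COROLLARY 4.1

In both examples, $x=1$ on $S_0$ and $x=0$ on $S_1$. Thus $d=1$ and $\sigma=0$, and (2) would require $\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}\ge\alpha_{\min}$.

**Case 1: The printed lower bound fails with unit weights.** Take the path $1-2-3$ with a self-loop at every vertex and all weights equal to $1$. Let $S_0=\{1\}$ and $S_1=\{2,3\}$. Here $m_w=1$ and $D_{\max}=3$, so $\ell=-1/2$ and $r=1/2$. The aggregated features are $(1/2,\,1/3,\,0)$, and

$$\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}=\tfrac12-\tfrac16=\tfrac13<\tfrac12=\alpha_{\min}.$$

**Case 2: The gap vanishes on a connected graph.** Take $S_0=\{1\}$ and $S_1=\{2\}$, with $a_{11}=1$, $a_{12}=2$ and $a_{22}=4$. Here $m_w=2$ and $D_{\max}=6$, so $\ell=-1$ and $r=1/3$. Both aggregated features equal $1/3$, and

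$$\Delta^{\mathrm{Aggr}}_{\mathrm{DP}}=0<\tfrac13=\alpha_{\min}.$$
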